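\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{tcolorbox}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\E}{\mathbb{E}}
\newcommand{\PROB}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{The best possible noise threshold for majority voting in random recursive {\sc dags}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a uniform random recursive $k$-{\sc dag}, each new vertex reads the bits of $k$ random earlier vertices, each flipped with probability $p$, and then chooses its own bit. A final vote among all vertices is used to guess the majority bit of the roots. Briend, Devroye and Lugosi found the threshold in $p$ when each vertex takes the majority of the bits it reads. We find the best threshold over all update rules that treat the two bit values symmetrically, including rules that depend on the whole graph built so far. It is $\frac12-\frac12e^{-1/(2\sigma_k)}$, where $\sigma_k$ is the shortest-path constant of Devroye and Janson. Below it, the vote beats random guessing if each vertex copies one suitably chosen parent. Above it, for every such rule, no function of the graph and the vote count does so asymptotically. The new threshold exceeds that of local majority for every odd $k\ge3$, and it is closer to $1/2$ by a factor of order $\sqrt{\log k}$.
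\end{abstract}

\section{Introduction}

In a broadcasting problem, a bit spreads through a network along noisy edges, and an observer tries to recover it. The simplest observer only counts the vertices that hold each value. This count is called the census. On regular trees, the census of a deep level is informative above the bound of Kesten and Stigum \cite{KS} and uninformative below it; see Evans, Kenyon, Peres and Schulman \cite{EKPS} and Mossel and Peres \cite{MP}. Majority voting on growing random trees was analyzed by Addario-Berry, Devroye, Lugosi and Velona \cite{ADLV}, and later by Althaus, Hartung and Steiner \cite{AHS} and Kardas, Shneer and Wachtel \cite{KSW}.

In a directed acyclic graph ({\sc dag}) a vertex hears several parents, so the answer also depends on how it combines their messages. Makur, Mossel and Polyanskiy \cite{MMP} studied majority and NAND rules on layered random {\sc dags}. Briend, Devroye and Lugosi \cite{BDL} studied local majority on the uniform random recursive $k$-{\sc dag} and determined exactly when the final vote beats random guessing. We ask how far their threshold can be moved by changing the update rule, while the graph, the channel and the final vote stay the same. We answer with a construction and a matching impossibility result.

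The construction relays bits along short paths and is analyzed by a second moment argument in the style of \cite{KS}. Most of the work is in the impossibility result. Once the rules depend on the graph, the census is no longer an urn process, and the tools of \cite{BDL} do not apply. We expand each rule in its Fourier series. The linear terms are bounded by weighted counts of paths, reminiscent of the information bounds of Evans and Schulman \cite{ES}. The nonlinear terms are bounded through the overlap of two colorings of the same graph, a device borrowed from the theory of spin glasses. The last step, a normal approximation strengthened to total variation, follows the approach of \cite{MP}.

Section \ref{sec:model} defines the admissible rules and Section \ref{sec:results} states the result, Theorem \ref{thm:main}. Section \ref{sec:growth} contains a moment bound used in both halves of the proof. The construction is in Section \ref{sec:copy}, and Sections \ref{sec:memory} and \ref{sec:tv} prove that it is optimal. We end with some open questions.

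\subsection{The model}
\label{sec:model}

Fix $k\ge2$ and a mutation probability $p\in[0,1/2]$, and write $\theta=1-2p$ and $[n]=\{1,\dots,n\}$. Vertices $1,\dots,k$ are the roots. Each vertex $v>k$ has parents $\pi_1(v),\dots,\pi_k(v)$, which are uniform on $[v-1]$, all choices being independent. We draw an \emph{arrow} $(v,i)$ from $v$ to $\pi_i(v)$ and keep parallel arrows distinct. The labeled graph on $[n]$ is denoted by $G_n$.

Vertex $v$ has a color $X_v\in\{-1,1\}$, where $1$ stands for red. The colors of the roots are fixed. A vertex $v>k$ receives a vector $Y_v\in\{-1,1\}^k$, obtained from $(X_{\pi_1(v)},\dots,X_{\pi_k(v)})$ by flipping each coordinate independently with probability $p$. It becomes red with probability $(1+f_v(Y_v))/2$, where $f_v:\{-1,1\}^k\to[-1,1]$ is its update rule. The flips and the extra randomness used at $v$ are called the \emph{noise} of $v$. The noises are independent of each other and of the graph.

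A \emph{scheme} is a sequence of rules $(f_v)_{v>k}$ such that
\begin{itemize}
\item $f_v$ is determined by $G_v$, in an arbitrary way;
\item $f_v(-y)=-f_v(y)$ for all $y$, so that neither color is favored.
\end{itemize}
Thus a vertex may weigh its parents by their ages, their degrees or any other feature of the current graph, and its rule need not be monotone or deterministic. The process of \cite{BDL} is the scheme $f_v(y)=\sgn(y_1+\dots+y_k)$. The symmetry condition cannot simply be dropped: if $X_v=(-1)^v$ for all $v>k$, the census reveals the number of red roots although nothing has been transmitted.

The census is $S_n=X_1+\dots+X_n$, and we assume that $S_k>0$. The majority vote outputs the sign of $S_n$ and tosses a fair coin if $S_n=0$. With $\sgn(0)=0$, its probability of error is
\[
R^{maj}(n,p)=\frac12-\frac12\,\E\,\sgn(S_n)~.
\]

\subsection{Related results and our contribution}
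\label{sec:results}

Let $\alpha_k=\E|\varepsilon_1+\dots+\varepsilon_k|$, where the $\varepsilon_i$ are independent fair signs. For odd $k$ and the local majority scheme, Theorem 1 of \cite{BDL} gives the following:
\begin{enumerate}[label=(\roman*)]
\item if $p<\frac12-\frac1{4\alpha_k}$, then $\limsup_n R^{maj}(n,p)<1/2$;
\item if $p\ge\frac12-\frac1{4\alpha_k}$, then $\lim_n R^{maj}(n,p)=1/2$.
\end{enumerate}
As far as we know, no scheme has been shown to let the vote tolerate more noise, and no impossibility result is known for rules that depend on the graph. One might expect local majority to be optimal. Indeed, the threshold above is governed by the slope $\E[f(\varepsilon)(\varepsilon_1+\dots+\varepsilon_k)]$ of the rule, and majority maximizes this slope.

The optimal threshold involves a different constant. Let $\sigma_k$ be the unique solution in $(0,1)$ of
\begin{equation}\label{eq:sigma}
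\sigma\log\frac{ek}{\sigma}=1~.
\end{equation}
Devroye and Janson \cite{DJ} proved that in the $k$-{\sc dag} with a single root, the shortest directed path from vertex $n$ to the root has length $(\sigma_k+o(1))\log n$ in probability. Define
\begin{equation}\label{eq:thetak}
\theta_k=e^{-1/(2\sigma_k)}=\sqrt{\frac{\sigma_k}{ek}}
\qquad\text{and}\qquad
p_k^*=\frac{1-\theta_k}{2}~.
\end{equation}

\begin{tcolorbox}
\begin{theorem}\label{thm:main}
Let $k\ge2$ and fix root colors with $S_k>0$.
\begin{enumerate}[label=(\roman*)]
\item If $0\le p<p_k^*$, there is a scheme, in which each vertex copies the bit received from one of its parents, such that
\[
\limsup_{n\to\infty}R^{maj}(n,p)<\frac12~.
\]
\item If $p_k^*<p\le1/2$, there are $C,c>0$, depending only on $k$ and $p$, such that for every scheme and every $n\ge k$,
\[
\dtv\big((G_n,S_n),(G_n,-S_n)\big)\le Cn^{-c}~.
\]
In particular, $|R^{maj}(n,p)-1/2|\le Cn^{-c}$.
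\end{enumerate}
\end{theorem}
\end{tcolorbox}

Here $\dtv$ is the total variation distance between the two laws. Reversing the root colors turns the law of $(G_n,S_n)$ into that of $(G_n,-S_n)$. Part (ii) therefore rules out every estimator based on the census and the uncolored labeled graph. Since the bound is uniform, it also covers schemes designed for a known time $n$.

The left-hand side of \eqref{eq:sigma} is increasing on $(0,1)$ and exceeds $1$ at $\sigma=1/2$. Hence
\begin{equation}\label{eq:small}
\sigma_k<\frac12\qquad\text{and}\qquad k\theta_k^2<\frac1{2e}~.
\end{equation}
As $\alpha_k\le\sqrt k$, we get $\theta_k<1/(2\sqrt k)\le1/(2\alpha_k)$. So local majority is suboptimal for every odd $k\ge3$. The first values are as follows.
\begin{center}
\begin{tabular}{l|cccc}
$k$ & 3 & 5 & 7 & 9\\ \hline
local majority, $\frac12-\frac1{4\alpha_k}$ & 0.333 & 0.367 & 0.386 & 0.398\\[2pt]
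optimal, $p_k^*$ & 0.403 & 0.432 & 0.446 & 0.454
\end{tabular}
\end{center}
For instance, copying one parent out of three tolerates more noise than taking the majority of nine. As $k\to\infty$ we have $\sigma_k\sim1/\log k$, so the critical value of $1-2p$ drops from $(1+o(1))\sqrt{\pi/(8k)}$ to $(1+o(1))/\sqrt{ek\log k}$.

The formula has a simple interpretation. A bit relayed along a path of length $\sigma_k\log n$ retains a bias $\theta^{\sigma_k\log n}$. The sum of $n$ such biases exceeds $\sqrt n$ exactly when $\theta>\theta_k$. Part (ii) says that no way of combining the many other paths improves this threshold.

From now on we write $\sigma=\sigma_k$.

\section{Counting ancestors and descendants}
\label{sec:growth}

We use a version of the standard factorial moment bound for P\'olya urns.

\begin{lemma}\label{lem:growth}
Let $Z_0=1,Z_1,\dots,Z_J$ be an adapted process with increments in $[0,1]$. Suppose that the conditional mean of $Z_{j+1}-Z_j$ given the past is at most $c_jZ_j$, where $c_j\ge0$ is deterministic. Then for each $r\ge1$ there is $C_r$, depending only on $r$, such that
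\[
\|Z_J\|_r\le C_r\exp\Big(\sum_{j<J}c_j\Big)~.
\]
\end{lemma}

\begin{proof}
We may assume that $r$ is an integer. The function $\phi(x)=x(x+1)\cdots(x+r-1)$ is convex on $[0,\infty)$, so for $x\ge1$ and $z\in[0,1]$,
\[
\phi(x+z)\le\phi(x)+z\big(\phi(x+1)-\phi(x)\big)=\phi(x)\left(1+\frac{rz}{x}\right)~.
\]
Hence $\E\phi(Z_{j+1})\le(1+rc_j)\E\phi(Z_j)$, and $\E Z_J^r\le r!\exp(r\sum_jc_j)$.
\end{proof}

If there is a directed path from $v$ to $w$, possibly of length zero, we call $w$ an ancestor of $v$ and $v$ a descendant of $w$.

\begin{corollary}\label{cor:family}
Let $k\le m<v\le n$. The number of descendants of $v$ in $(m,n]$ and the number of its ancestors in $(m,n]$ both have $L^r$ norm at most $C_r(n/m)^k$.
\end{corollary}

\begin{proof}
If $v$ has $Z$ descendants in $[j]$, then $j+1$ is a descendant with conditional probability at most $kZ/j$. For ancestors, scan $j=v-1,\dots,m+1$, and reveal at step $j$ which arrows leaving the $Z$ ancestors found so far end at $j$. An arrow whose endpoint has not yet been found is uniform on $[j]$. So $j$ is an ancestor with conditional probability at most $kZ/j$. In both cases Lemma \ref{lem:growth} applies, and $\sum_{m<j\le n}k/j\le k\log(n/m)$.
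\end{proof}

\section{Copying along short paths $\left(0\le p<p_k^*\right)$}
\label{sec:copy}

The scheme has two integer parameters, $N\ge2$ and $n_0\ge2k$. Let $n_j=n_0N^j$ and call $(n_j,n_{j+1}]$ the $j$-th \emph{epoch}. For $v$ in this epoch, let $d(v)$ be the length of a shortest directed path from $v$ to $[n_j]$. The rules are:
\begin{itemize}
\item if $k<v\le n_0$, then $f_v(y)=y_1$;
\item if $v>n_0$, then $f_v(y)=y_i$, where $i$ is the smallest index such that the arrow $(v,i)$ starts such a shortest path.
\end{itemize}
To apply its rule, a vertex needs only its own epoch, the epochs of its parents, and their values of $d$. None of these depends on the colors.

The next lemma adapts the branching random walk comparison of \cite[Section 2]{DJ}. It relies on the following case of the Hammersley--Kingman--Biggins theorem (see \cite{Big} and \cite[Section 2]{DJ}). If the edges of the infinite $k$-ary tree carry independent uniform $[0,1]$ variables $U_e$, then
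\begin{equation}\label{eq:brw}
\frac1L\max_P\sum_{e\in P}\log\frac1{U_e}\longrightarrow\frac1\sigma\quad\text{in probability as }L\to\infty~,
\end{equation}
where $P$ ranges over the paths of length $L$ from the root.

\begin{lemma}\label{lem:gain}
If $\theta>\theta_k$, there is $N$ such that for all sufficiently large $n_0$ and all $j\ge0$,
\[
\frac1{n_j}\sum_{n_j<v\le n_{j+1}}\E\,\theta^{d(v)}\ge2\sqrt N~.
\]
\end{lemma}

\begin{proof}
Choose $\sigma'>\sigma$ with $\sigma'\log\theta>-1/2$ and let $L=\lceil\sigma'\log N\rceil$. For large $N$ we have $(N-1)\theta^L/2\ge2\sqrt N$. Also, by \eqref{eq:brw}, with probability at least $3/4$ some path $P$ of length $L$ has $\prod_{e\in P}U_e<1/N$. Fix such an $N$.

Let $v$ belong to epoch $j$. Label the first $L$ generations of the tree as follows. The root has label $v$. If a node has label $u>n_j$, its child along the edge $e$ has label $u'=\lceil U_e(u-1)\rceil$. Nodes with label at most $n_j$ are not expanded. Since $u'-1<U_e(u-1)$ and $v\le Nn_j$, a path with product less than $1/N$ reaches a label in $[n_j]$.

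This labeling can be coupled with the exploration of the ancestors of $v$ so that the two agree unless a label is repeated. There are at most $k^{L+1}$ nodes, and each new label is uniform on a set of at least $n_0$ elements. So a repetition has probability at most $k^{2L+2}/n_0$, which is at most $1/4$ for large $n_0$. Then $\PROB\{d(v)\le L\}\ge1/2$ and $\E\theta^{d(v)}\ge\theta^L/2$. Summing over the $(N-1)n_j$ vertices of the epoch proves the lemma.
\end{proof}

Let $\mathcal P_j$ be the $\sigma$-field generated by the arrows and noises of the vertices in $[n_j]$. Measuring distances afresh in each epoch gives an exact recursion for the conditional mean of the census.

\begin{lemma}\label{lem:epoch}
There is $K$, depending only on $k$ and $N$, such that for $n_j<n\le n_{j+1}$,
\[
\E[S_n\mid\mathcal P_j]=\Lambda_j(n)S_{n_j}\qquad\text{and}\qquad\var(S_n\mid\mathcal P_j)\le Kn_j~,
\]
where $\Lambda_j(n)=1+n_j^{-1}\sum_{n_j<v\le n}\E\theta^{d(v)}$.
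\end{lemma}

\begin{proof}
For each arrow leaving a vertex of the epoch, reveal its endpoint if it lies in the epoch, and otherwise reveal only that it lies in $[n_j]$. This determines every $d(v)$ and every rule $f_v$ in the epoch. The hidden endpoints remain uniform on $[n_j]$, independently of $\mathcal P_j$. Following the copied arrows from $v$, we reach one of these endpoints after $d(v)$ steps. So $X_v$ is the color of a uniform vertex of $[n_j]$ multiplied by $d(v)$ independent signs of mean $\theta$. This gives the formula for the mean.

Given $\mathcal P_j$, the census $S_n$ is a function of independent variables $\omega_w$, $n_j<w\le n$, where $\omega_w$ consists of the arrows and the noise of $w$. Let $D_w$ be the number of descendants of $w$ in $(n_j,n]$. Resampling $\omega_w$ leaves the set of these descendants unchanged and alters no color outside it. By the Efron--Stein inequality \cite[Theorem 3.1]{BLM} and Corollary \ref{cor:family},
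\[
\var(S_n\mid\mathcal P_j)\le\frac12\sum_{n_j<w\le n}\E(2D_w)^2\le2C_2^2N^{2k+1}n_j~.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
Take $N$ and $n_0$ as in Lemma \ref{lem:gain}, with $n_0\ge\max(2k,32K)$. Fix $n>n_0$ and let $J$ be its epoch. We may run the process after time $n_0$ from any coloring of $[n_0]$. The later rules treat the vertices of $[n_0]$ interchangeably, so the mean of $\sgn(S_n)$ depends only on the sum $x$ of these colors. Call this mean $u(x)$.

The function $u$ is odd, by symmetry. It is also nondecreasing. To see this, let each arrow transmit the correct bit with probability $\theta$ and a fresh fair bit otherwise. For a fixed graph and fixed noise, every color is then a nondecreasing function of the colors in $[n_0]$. In particular, $u(x)\ge0$ for $x\ge0$.

Put $t_j=\min(n_j,n)$, $\Gamma_0=1$ and $\Gamma_{j+1}=\Gamma_j\Lambda_j(t_{j+1})$ for $0\le j\le J$. By Lemma \ref{lem:epoch}, the sequence $(S_{t_j}/\Gamma_j)_{0\le j\le J+1}$ is a martingale. By Lemma \ref{lem:gain}, $\Gamma_{j+1}\ge\Gamma_j\ge(2\sqrt N)^j$ for $j\le J$. Therefore
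\[
\var\left(\frac{S_n}{\Gamma_{J+1}}\,\Big|\,\mathcal P_0\right)\le\sum_{j\ge0}\frac{Kn_0N^j}{(4N)^j}\le2Kn_0~.
\]
If $S_{n_0}\ge n_0/2$, Chebyshev's inequality gives $\PROB\{S_n\le0\mid\mathcal P_0\}\le8K/n_0\le1/4$. Thus $u(x)\ge1/2$ for $x\ge n_0/2$.

We finish with the reflection argument of \cite[Section 4]{BDL}. Up to time $n_0$, the census is a Markov chain with steps $\pm1$ whose transitions are invariant under a change of sign. Since $u$ is odd, the trajectories that visit $0$ contribute nothing to $\E u(S_{n_0})$. All other trajectories end at a positive value, where $u\ge0$. The trajectory in which $k+1,\dots,n_0$ are all red has probability at least $2^{-n_0}$ and ends at a value of at least $n_0/2$. Hence
\[
\E\,\sgn(S_n)=\E u(S_{n_0})\ge2^{-n_0-1}\qquad\text{for every }n>n_0~.\qedhere
\]
\end{proof}

\section{The effect of the early colors $\left(p_k^*<p\le\frac12\right)$}
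\label{sec:memory}

In this section and the next, $\theta<\theta_k$ and the scheme is arbitrary. The constants $C,c>0$ may change from line to line and depend only on $k$ and $p$. We may assume that $n$ is larger than such a constant.

Let $\G$ be the $\sigma$-field generated by all arrows, and write $\av{\,\cdot\,}=\E[\,\cdot\mid\G]$. Let $\F_m$ be generated by $\G$ and $X_1,\dots,X_m$. Our aim is to show that the graph and the early colors together shift the census by much less than $\sqrt n$.

\begin{proposition}\label{prop:mean}
Let $\eta=1/(200k)$ and $m=\lceil n^{1-\eta}\rceil$. Then
\[
\E\,\big|\E[S_n\mid\F_m]\big|\le Cn^{1/2-c}~.
\]
\end{proposition}

Expand each rule as $f_v(y)=\sum_{T\subset[k]}\hat f_v(T)\prod_{i\in T}y_i$. Since $f_v$ is odd, only sets of odd size appear, and by Parseval's identity
\begin{equation}\label{eq:parseval}
\sum_T\hat f_v(T)^2\le1~.
\end{equation}
With $X_{v,T}=\prod_{i\in T}X_{\pi_i(v)}$, the independence of the flips gives
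\begin{equation}\label{eq:fourier}
\E[X_v\mid\F_{v-1}]=\sum_{|T|\text{ odd}}\theta^{|T|}\hat f_v(T)X_{v,T}~.
\end{equation}
Let $\xi_v=X_v-\E[X_v\mid\F_{v-1}]$, and give the arrow $(v,i)$ the weight $a_{v,i}=\hat f_v(\{i\})$. For a directed path $P$, let $|P|$ be its length and $a_P$ the product of the weights of its arrows. Define
\[
h_w=\sum_{P\to w}\theta^{|P|}a_P~,
\]
where the sum is over all directed paths of $G_n$ that end at $w$, including the path of length zero. These coefficients are $\G$-measurable and satisfy
\[
h_w=1+\theta\sum_{(v,i):\ v\le n,\ \pi_i(v)=w}a_{v,i}h_v~.
\]
Consequently $S_n=\sum_{v\le k}h_vX_v+\sum_{k<v\le n}h_v\big(X_v-\theta\sum_ia_{v,i}X_{\pi_i(v)}\big)$, and \eqref{eq:fourier} yields
\begin{equation}\label{eq:decomp}
S_n=\sum_{v\le k}h_vX_v+\sum_{k<v\le n}h_v\xi_v+\sum_{|T|\ge3}\ \sum_{k<v\le n}\theta^{|T|}\hat f_v(T)h_vX_{v,T}~.
\end{equation}

\subsection{The linear terms}

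The value of $\theta_k$ enters through the following lemma. The rest of the proof uses the assumption on $p$ only through \eqref{eq:small} and $p>0$.

\begin{lemma}\label{lem:linear}
There are $\mu,\gamma\in(0,1)$, depending only on $k$ and $p$, with the following property. If $y_w\in[0,1]$ is a function of $G_w$ for each $w\in[n]$, then
\[
\E\sum_{w\le n}y_wh_w^2\le Cn\left(\frac1n\sum_{w\le n}\Big(\frac nw\Big)^{\mu}\,\E y_w\right)^{\gamma}~.
\]
\end{lemma}

\begin{proof}
Let $s=2(1-\sigma)$. By \eqref{eq:small}, $1<s<2$, so the conjugate exponent $q=s/(s-1)$ is larger than $2$. By \eqref{eq:thetak},
\[
k\theta_k^s=ek\,e^{-1/\sigma}=\sigma~.
\]
Fix $\tau\in(\theta,\theta_k)$. Then $k\tau^s=\mu\sigma$ for some $\mu\in(0,1)$. Define
\[
Z_w=\sum_{P\to w}\tau^{s|P|}\qquad\text{and}\qquad M_w=\sum_{P\to w}(\theta/\tau)^{q|P|}|a_P|^q~.
\]
H\"older's inequality gives $|h_w|\le Z_w^{1/s}M_w^{1/q}$.

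The variables $M_w$ depend on the scheme, but their sum has a deterministic bound. By \eqref{eq:parseval}, $\sum_i|a_{v,i}|^q\le1$ for each $v$. Hence the sum of $|a_P|^q$ over the paths with a given starting vertex and a given length is at most $1$, and
\[
\sum_{w\le n}M_w\le n\sum_{L\ge0}(\theta/\tau)^{qL}\le Cn~.
\]
Let $\gamma=1-2/q=\sigma/(1-\sigma)$, so that $2/(s\gamma)=1/\sigma$. A second use of H\"older's inequality, together with $y_w^{1/\gamma}\le y_w$, gives
\begin{equation}\label{eq:holder}
\sum_{w\le n}y_wh_w^2\le\sum_{w\le n}y_wZ_w^{2/s}M_w^{2/q}\le Cn^{1-\gamma}\Big(\sum_{w\le n}y_wZ_w^{1/\sigma}\Big)^{\gamma}~.
\end{equation}

The variable $Z_w$ does not depend on the scheme. It is a function of the arrows leaving vertices later than $w$, so it is independent of $y_w$. Write $Z_w=\sum_{v=w}^nz(v)$, where $z(v)$ is the contribution of the paths that start at $v$. Then $z(w)=1$,
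\[
z(v)=\tau^s\sum_{i=1}^kz(\pi_i(v))\qquad\text{for }v>\max(w,k)~,
\]
and $z(v)=0$ for all other $v$. Since $k\tau^s<1$, induction shows that $0\le z(v)\le1$. Moreover, for $v\ge w$,
\[
\E[z(v+1)\mid G_v]\le\frac{\mu\sigma}{v}\sum_{u\le v}z(u)~.
\]
Lemma \ref{lem:growth} with $r=1/\sigma$ gives $\E Z_w^{1/\sigma}\le C(n/w)^\mu$. Take expectations in \eqref{eq:holder} and apply Jensen's inequality.
\end{proof}

Let $\delta=(1-\mu)\gamma>0$. Choosing $y_w=1$ for $w\le\ell$ and $y_w=0$ otherwise, we obtain
\begin{equation}\label{eq:early}
\E\sum_{w\le\ell}h_w^2\le Cn(\ell/n)^\delta\qquad\text{for all }\ell\le n~.
\end{equation}

\subsection{The overlap of two colorings}

Let $m\ge k$. We say that colorings $X$ and $X'$ \emph{split at time $m$} if they use the same graph, scheme and root colors, the same noise at vertices up to $m$, and independent noise at later vertices. Given $\F_m$, they are independent and identically distributed. Their overlap at time $t$ is
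\[
Q_t=\frac1t\sum_{v\le t}X_vX'_v~.
\]
The parents of a vertex $v>k$ are independent of the graph and of both colorings up to time $v-1$, because no rule looks at the future. Averaging over these parents therefore turns $X_{v,T}X'_{v,T}$ into $Q_{v-1}^{|T|}$. We use this fact several times.

\begin{lemma}\label{lem:overlap}
If $X$ and $X'$ split at time $m$, then $\E Q_t^6\le C(m/t)^3$ for all $t\ge m$.
\end{lemma}

\begin{proof}
Let $W_t=tQ_t$, $\lambda\ge0$ and $v=t+1$. For $A\subset[t]$ write $X_A=\prod_{u\in A}X_u$. Expanding the power series of $\sinh$ gives
\[
\sinh(\lambda W_t)=\sum_{A\subset[t]}b_AX_AX'_A
\]
with deterministic coefficients $b_A\ge0$. By \eqref{eq:fourier}, \eqref{eq:parseval} and the Cauchy--Schwarz inequality,
\begin{align*}
\E[X_vX'_vX_AX'_A\mid\F_m]&=\E[X_vX_A\mid\F_m]^2\\
&\le\sum_{|T|\text{ odd}}\theta^{2|T|}\,\E[X_{v,T}X_A\mid\F_m]^2\\
&=\sum_{|T|\text{ odd}}\theta^{2|T|}\,\E[X_{v,T}X'_{v,T}X_AX'_A\mid\F_m]~.
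\end{align*}
The rule of $v$ no longer appears. Multiply by $b_A$, sum over $A$ and take expectations. This gives
\[
\E[X_vX'_v\sinh(\lambda W_t)]\le\sum_{|T|\text{ odd}}\theta^{2|T|}\,\E\big[Q_t^{|T|}\sinh(\lambda W_t)\big]\le\frac14\E[Q_t\sinh(\lambda W_t)]~.
\]
In the last step we used $|Q_t|\le1$, $Q_t\sinh(\lambda W_t)\ge0$ and, by \eqref{eq:small},
\[
\sum_{|T|\text{ odd}}\theta^{2|T|}\le\sinh(k\theta^2)\le\sinh\frac1{2e}<\frac14~.
\]
Since $W_{t+1}=W_t+X_vX'_v$, $\tanh\lambda\le\lambda$ and $\cosh$ is convex,
\begin{align*}
\E\cosh(\lambda W_{t+1})&=\cosh\lambda\;\E\cosh(\lambda W_t)+\sinh\lambda\;\E[X_vX'_v\sinh(\lambda W_t)]\\
&\le\cosh\lambda\;\E\Big[\cosh(\lambda W_t)+\frac{\lambda W_t}{4t}\sinh(\lambda W_t)\Big]\\
&\le e^{\lambda^2/2}\,\E\cosh\Big(\lambda\Big(1+\frac1{4t}\Big)W_t\Big)~.
\end{align*}
Let $\Pi_j=\prod_{i=j}^{t-1}(1+1/(4i))\le(et/j)^{1/4}$. Iterating down to $W_m=m$, we find
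\[
\E\cosh(\lambda W_t)\le\exp\Big(\frac{\lambda^2}2\Big(m^2\Pi_m^2+\sum_{m<j\le t}\Pi_j^2\Big)\Big)\le\exp\Big(\frac{5\lambda^2mt}{2}\Big)~.
\]
Now take $\lambda=(mt)^{-1/2}$ and use $x^6\le720\cosh x$.
\end{proof}

\subsection{The nonlinear terms}

The coefficient $h_v$ in \eqref{eq:decomp} depends on later rules, which may themselves depend on the parents of $v$. We therefore bound the inner products of the nonlinear terms given the graph. Such bounds apply to any $\G$-measurable coefficients.

\begin{lemma}\label{lem:nonlinear}
Fix $m\ge k$ and $T\subset[k]$ with $|T|\ge3$, and let $\psi_v=\E[X_{v,T}\mid\F_m]$. For every $v>k$,
\begin{align}
\E\psi_v^2&\le C\min\big(1,(m/v)^{3/2}\big)~,\label{eq:diag}\\
\sum_{k<u<v}\E\big[\av{\psi_u\psi_v}^2\big]&\le Cv^{-3/2}\sqrt{\min(v,m)}~.\label{eq:offdiag}
\end{align}
\end{lemma}

\begin{proof}
For $v\le m$, \eqref{eq:diag} is trivial. For $v>m$, take two colorings that split at time $m$. By Lemma \ref{lem:overlap},
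\[
\E\psi_v^2=\E[X_{v,T}X'_{v,T}]=\E Q_{v-1}^{|T|}\le\E|Q_{v-1}|^3\le C(m/v)^{3/2}~.
\]

For \eqref{eq:offdiag}, take instead two colorings that split at time $k$. They are independent given $\G$, and Lemma \ref{lem:overlap} now gives
\begin{equation}\label{eq:q3}
\big\|Q_{u-1}^{|T|}\big\|_2\le Cu^{-3/2}\qquad\text{for all }u>k~.
\end{equation}
Define $\F'_m$ and $\psi'_u$ from $X'$. Let $\mathcal H_u$ be generated by $G_u$ and both colorings of $[u]$. For a tuple $\mathbf w\in[u-1]^T$, put
\[
\chi(\mathbf w)=\E\Big[\prod_{i\in T}X_{w_i}\,\Big|\,\F_m\Big]~,
\]
and define $\chi'(\mathbf w)$ likewise. Since no rule looks at the future, $\chi(\mathbf w)$ and $\chi'(\mathbf w)$ are $\mathcal H_{u-1}$-measurable. Also, $\psi_u$ is the value of $\chi$ at $\mathbf w=(\pi_i(u))_{i\in T}$. Thus $\psi_u\psi'_u$ is $\mathcal H_u$-measurable, and
\begin{equation}\label{eq:drift}
\E[\psi_u\psi'_u\mid\mathcal H_{u-1}]=\frac1{(u-1)^{|T|}}\sum_{\mathbf w}\chi(\mathbf w)\chi'(\mathbf w)=\E\big[Q_{u-1}^{|T|}\,\big|\,\F_m\vee\F'_m\big]~.
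\end{equation}

Let $V=\sum_{k<u<v}\psi_u\psi'_u$. By \eqref{eq:q3}, the conditional means \eqref{eq:drift} have summable $L^2$ norms. Subtracting them from the terms of $V$ leaves martingale differences, and the $u$-th of these has second moment at most $\E(\psi_u\psi_u')^2\le\E\psi_u^2$. So, by \eqref{eq:diag},
\[
\|V\|_2\le C+\Big(\sum_{k<u<v}\E\psi_u^2\Big)^{1/2}\le C\sqrt{\min(v,m)}~.
\]
Finally, $\psi_u$ is $\F_m$-measurable, so
\[
\av{\psi_u\psi_v}^2=\av{\psi_uX_{v,T}}^2=\av{\psi_u\psi'_uX_{v,T}X'_{v,T}}~.
\]
Sum over $u$ and take expectations. Since $V$ is $\mathcal H_{v-1}$-measurable, the left-hand side of \eqref{eq:offdiag} equals $\E[VQ_{v-1}^{|T|}]$. The Cauchy--Schwarz inequality and \eqref{eq:q3} complete the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:mean}]
Take the conditional expectation of \eqref{eq:decomp} given $\F_m$. The terms $h_v\xi_v$ with $v>m$ vanish. Given $\G$, the $\xi_v$ are centered and orthogonal, with variance at most $1$. So \eqref{eq:early} gives
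\[
\E\Big(\sum_{v\le k}h_vX_v+\sum_{k<v\le m}h_v\xi_v\Big)^2\le k\,\E\sum_{v\le m}h_v^2\le Cn(m/n)^\delta~.
\]
There remain at most $2^k$ sums, one for each $T$. Each has the form $\sum_{k<v\le n}g_v\psi_v$, where $g_v$ is $\G$-measurable and $|g_v|\le|h_v|$. For an interval $I\subset(k,n]$, let
\[
H_I=\sum_{v\in I}h_v^2\qquad\text{and}\qquad\Omega_I=\sum_{u,v\in I,\ u\ne v}\av{\psi_u\psi_v}^2~.
\]
Applying the Cauchy--Schwarz inequality to the off-diagonal terms, we get
\[
\Big\langle\Big(\sum_{v\in I}g_v\psi_v\Big)^2\Big\rangle\le\sum_{v\in I}h_v^2\av{\psi_v^2}+H_I\,\Omega_I^{1/2}~.
\]
Taking square roots and then expectations yields
\begin{equation}\label{eq:interval}
\E\Big|\sum_{v\in I}g_v\psi_v\Big|\le\Big(\E\sum_{k<v\le n}h_v^2\av{\psi_v^2}\Big)^{1/2}+(\E H_I)^{1/2}(\E\Omega_I)^{1/4}~.
\end{equation}
The variable $\av{\psi_v^2}\in[0,1]$ is a function of $G_v$. By Lemma \ref{lem:linear} and \eqref{eq:diag}, the first term on the right is at most $C\sqrt n\,(m/n)^{\delta/2}$.

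For the second term, let $\ell=\lceil n^{1-\eta/2}\rceil$ and split $(k,n]$ at $\ell$. By \eqref{eq:early} and \eqref{eq:offdiag},
\begin{align*}
\E H_{(k,\ell]}&\le Cn(\ell/n)^\delta~,&\E\Omega_{(k,\ell]}&\le C\log n~,\\
\E H_{(\ell,n]}&\le Cn~,&\E\Omega_{(\ell,n]}&\le C\sqrt{m/\ell}~.
\end{align*}
Using \eqref{eq:interval} on both intervals, we conclude that
\[
\E\,\big|\E[S_n\mid\F_m]\big|\le C\sqrt n\left(\Big(\frac mn\Big)^{\delta/2}+\Big(\frac\ell n\Big)^{\delta/2}(\log n)^{1/4}+\Big(\frac m\ell\Big)^{1/8}\right)\le Cn^{1/2-c}~.\qedhere
\]
\end{proof}

\section{Can any scheme do better than copying?}
\label{sec:tv}

A small conditional mean does not by itself make the sign of the census fair. To finish, we show that $S_n$ is nearly Gaussian given $\F_m$, with variance at least of order $n$.

A graph on the index set of a family of random variables is a \emph{dependency graph} if any two disjoint subfamilies with no edge between them are independent. We use the following special case of \cite[Theorem 2.7]{CS}.

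\begin{theorem}[Chen and Shao \cite{CS}]\label{thm:CS}
Let $W$ be the sum of at most $n$ centered random variables, each bounded by $2$ in absolute value. Suppose that they have a dependency graph with all degrees at most $D$, where $D\ge1$, and that $\kappa^2=\var(W)>0$. Then, for an absolute constant $C_0$,
\[
\sup_x\big|\PROB\{W\le\kappa x\}-\Phi(x)\big|\le\frac{C_0D^{10}n}{\kappa^3}~,
\]
where $\Phi$ is the standard normal distribution function.
\end{theorem}

Let $m$ be as in Proposition \ref{prop:mean}, with $n$ so large that $k\le m\le n/2$. Call a vertex of $(n/2,n]$ a \emph{leaf} if no arrow of $G_n$ ends at it. Let $\mathcal E\in\G$ be the event that
\begin{itemize}
\item each vertex of $(m,n]$ has at most $n^{1/100}$ ancestors and at most $n^{1/100}$ descendants in $(m,n]$;
\item there are at least $3^{-k}n/4$ leaves.
\end{itemize}

\begin{lemma}\label{lem:good}
$\PROB\{\mathcal E^c\}\le C/n$.
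\end{lemma}

\begin{proof}
We have $(n/m)^k\le n^{1/200}$. By Corollary \ref{cor:family} with $r=400$, Markov's inequality and a union bound, the first condition fails with probability at most $C/n$.

A vertex $v\in(n/2,n]$ is a leaf with probability $((v-1)/(n-1))^k\ge3^{-k}$. Changing one arrow changes the number of leaves by at most one. By the bounded differences inequality \cite[Theorem 6.2]{BLM}, the second condition fails with probability at most $e^{-cn}$.
\end{proof}

Let $\nu$ be the conditional law of $S_n$ given $\F_m$, with mean $\bar S=\E[S_n\mid\F_m]$ and variance $\kappa^2$. It is supported on the lattice $n+2\mathbb Z$, and so is its reflection $\check\nu(x)=\nu(-x)$.

\begin{lemma}\label{lem:symmetric}
On the event $\mathcal E$,
\[
\dtv(\nu,\check\nu)\le C\left(\frac{|\bar S|}{\sqrt n}+n^{-1/10}\right)~.
\]
\end{lemma}

\begin{proof}
We work conditionally on $\F_m$, and first use the leaves to show that $\nu$ is smooth. Given all other colors, the colors of the leaves are independent. A leaf $v$ receives each vector $y$ with probability at least $p^k$. Since $f_v$ is odd, it takes each color with probability at least
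\[
p^k\sum_y\frac{1\pm f_v(y)}2=\frac{(2p)^k}2~.
\]
We may thus generate its color by using a fair coin with probability $(2p)^k$ and some other law otherwise. The number $B$ of leaves that use a fair coin is binomial with mean at least $cn$. Given the set of these leaves and all remaining colors, $S_n$ is a constant plus a sum of $B$ fair signs. It follows that
\begin{equation}\label{eq:smooth}
\kappa^2\ge cn\qquad\text{and}\qquad\sum_x|\nu(x+2)-\nu(x)|\le C\,\E\big[(B+1)^{-1/2}\mid\F_m\big]\le\frac C{\sqrt n}~.
\end{equation}

Next, the color of $v\in(m,n]$ is a function of the noises of its ancestors in $(m,n]$. Joining two vertices when they share such an ancestor gives a dependency graph with degrees less than $D=n^{1/50}$. Hence $\kappa^2\le nD$. Let $\mathcal N$ be the normal law with mean $\bar S$ and variance $\kappa^2$. By Theorem \ref{thm:CS} and \eqref{eq:smooth},
\begin{equation}\label{eq:BE}
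|\nu(I)-\mathcal N(I)|\le Cn^{-3/10}\qquad\text{for every interval }I~.
\end{equation}

Let $b=\lceil n^{2/5}\rceil$ and partition the line into half-open intervals $I$ of length $2b$. At most $Cn^{1/5}$ of them come within distance $n^{3/5}$ of $\bar S$. We apply \eqref{eq:BE} to these and Chebyshev's inequality to the union of the others, obtaining
\[
\sum_I|\nu(I)-\mathcal N(I)|\le Cn^{1/5-3/10}+2\kappa^2n^{-6/5}\le Cn^{-1/10}~.
\]
The same bound holds for $\check\nu$ and the reflection $\check{\mathcal N}$. Moreover, $\dtv(\mathcal N,\check{\mathcal N})\le|\bar S|/\kappa$.

Finally, spread the mass $\nu(I)$ evenly over the $b$ lattice points of each $I$. This changes $\nu$ in $\ell^1$ by at most $b\sum_x|\nu(x+2)-\nu(x)|\le Cn^{-1/10}$, and likewise for $\check\nu$. Therefore
\[
\sum_x|\nu(x)-\check\nu(x)|\le Cn^{-1/10}+\sum_I|\nu(I)-\check\nu(I)|\le Cn^{-1/10}+\frac{2|\bar S|}\kappa~,
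\]
and $\kappa\ge c\sqrt n$ by \eqref{eq:smooth}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
The graph $G_n$ is $\F_m$-measurable. By Lemmas \ref{lem:good} and \ref{lem:symmetric} and Proposition \ref{prop:mean},
\[
\dtv\big((G_n,S_n),(G_n,-S_n)\big)\le\E\,\dtv(\nu,\check\nu)\le\frac Cn+\frac{C\,\E|\bar S|}{\sqrt n}+Cn^{-1/10}\le Cn^{-c}~.
\]
The statement about the vote follows because $\E\,\sgn(S_n)=\PROB\{S_n>0\}-\PROB\{-S_n>0\}$.
\end{proof}

\section{Concluding remarks}

Theorem \ref{thm:main} shows that a better update rule moves the threshold of \cite{BDL} to $p_k^*$, and that no symmetric rule moves it further. It does not decide the case $p=p_k^*$, where the exponent $\mu$ of Lemma \ref{lem:linear} reaches $1$. We expect every scheme to fail there too, but a proof would need finer estimates on short paths.

Our construction restarts its distances in each epoch, its parameters depend on $p$, and the advantage that we prove for it is small. It would be interesting to know whether the single scheme that copies a parent closest to the roots works for all $p<p_k^*$, and to find the smallest achievable probability of error.

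The impossibility result concerns an observer who knows the graph and the number of red vertices, but not which vertices are red. It also uses, in Section \ref{sec:memory}, that a vertex is colored before later arrows are drawn. We do not know whether rules chosen with knowledge of the final graph $G_n$ can tolerate more noise.

\begin{thebibliography}{99}

\bibitem{ADLV} L.~Addario-Berry, L.~Devroye, G.~Lugosi and V.~Velona. Broadcasting on random recursive trees. \emph{Ann. Appl. Probab.} 32 (2022), 497--528.

\bibitem{AHS} E.~Althaus, L.~Hartung and R.~Steiner. A random walk approach to broadcasting on random recursive trees. arXiv:2405.04385, 2024.

\bibitem{Big} J.~D.~Biggins. Chernoff's theorem in the branching random walk. \emph{J. Appl. Probab.} 14 (1977), 630--636.

\bibitem{BLM} S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

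\bibitem{BDL} S.~Briend, L.~Devroye and G.~Lugosi. Broadcasting in random recursive dags. arXiv:2306.01727, 2023.

\bibitem{CS} L.~H.~Y.~Chen and Q.-M.~Shao. Normal approximation under local dependence. \emph{Ann. Probab.} 32 (2004), 1985--2028.

\bibitem{DJ} L.~Devroye and S.~Janson. Long and short paths in uniform random recursive dags. \emph{Ark. Mat.} 49 (2011), 61--77.

\bibitem{EKPS} W.~Evans, C.~Kenyon, Y.~Peres and L.~J.~Schulman. Broadcasting on trees and the Ising model. \emph{Ann. Appl. Probab.} 10 (2000), 410--433.

\bibitem{ES} W.~Evans and L.~J.~Schulman. Signal propagation and noisy circuits. \emph{IEEE Trans. Inform. Theory} 45 (1999), 2367--2373.

\bibitem{KSW} T.~Kardas, V.~Shneer and V.~Wachtel. Broadcasting on random trees: martingale methods and error bounds. arXiv:2606.22960, 2026.

\bibitem{KS} H.~Kesten and B.~P.~Stigum. Additional limit theorems for indecomposable multidimensional Galton--Watson processes. \emph{Ann. Math. Statist.} 37 (1966), 1463--1481.

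\bibitem{MMP} A.~Makur, E.~Mossel and Y.~Polyanskiy. Broadcasting on random directed acyclic graphs. \emph{IEEE Trans. Inform. Theory} 66 (2020), 780--812.

\bibitem{MP} E.~Mossel and Y.~Peres. Information flow on trees. \emph{Ann. Appl. Probab.} 13 (2003), 817--844.

\end{thebibliography}

\end{document}
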